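# Optimal rates for countable families of nonexpansive operators with a limited number of evaluations per operator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The inertial viscosity algorithm of Jailoka, Suantai and Hanjing approximates a common fixed point of nonexpansive operators $T_1,T_2,\dots$ by evaluating each operator twice. We determine what deterministic methods can achieve in an infinite-dimensional Hilbert space with $N$ evaluations in total and at most $m\le N$ per operator. Under the condition (Z), and when $m$ divides $N$, the best guarantee for the smallest evaluated residual is exactly $2R/\sqrt{mN}$, where $R$ bounds the initial distance to the common fixed point set. Under an error bound that is uniform over the family, we find the optimal order of the distance to this set (for linear and Hölder bounds) and of the distance to the viscosity solution (for general concave bounds). For a linear error bound with constant $\kappa\ge2$, the cost of both tasks is proportional to $\kappa+\kappa^2/m$. It follows that, under these error bounds and with suitable parameters, the algorithm of Jailoka, Suantai and Hanjing is optimal up to a constant factor among deterministic methods that evaluate each operator a bounded number of times.

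*2020 Mathematics Subject Classification.* 47J25, 47H09, 90C60.

*Key words and phrases.* common fixed points, condition (Z), viscosity approximation, error bounds, oracle complexity.

## 1. INTRODUCTION

Many algorithms for convex minimization and image recovery apply a different nonexpansive operator at every step. They are usually studied through the following problem.

**Problem 1.1.** Let $\{T_n\}$ be nonexpansive operators on a real Hilbert space $\mathcal H$ with $\Gamma:=\bigcap_n\operatorname{Fix}(T_n)\ne\emptyset$, and let $g$ be a $k$-contraction, $0<k<1$. Find a point of $\Gamma$ or, more specifically, the *viscosity solution* $x^*=P_\Gamma g(x^*)$.

Building on the viscosity method of Moudafi [10], Jailoka, Suantai and Hanjing [7] proposed the iteration

$$
(1.1)\qquad
\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad 0\le\theta_n\|x_n-x_{n-1}\|\le\tau_n,\\
z_n=(1-\gamma_n)T_nw_n+\gamma_ng(w_n),\\
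x_{n+1}=(1-\beta_n)T_nw_n+\beta_nT_nz_n.
\end{cases}
$$

For suitable parameters they proved, without a rate, that $x_n\to x^*$ whenever $\{T_n\}$ satisfies the condition (Z). This condition gives no control of $T_{n+1}-T_n$. The iteration evaluates $T_n$ twice and never returns to it. We ask how fast any such method can be, and what further evaluations of the same operator are worth.

For a single operator, the iteration of Halpern [6],

$$
(1.2)\qquad q_1=x,\qquad q_{i+1}=\frac{x+iTq_i}{i+1},
$$

satisfies $\|q_N-Tq_N\|\le 2\operatorname{dist}(x,\operatorname{Fix}(T))/N$, as shown by Lieder [9] and Kim [8]. Park and Ryu [13] proved that this is exactly optimal, and they used restarts under Hölder-type growth.

For varying operators, rates are usually derived from error bounds. We use the following uniform one:

$$
(1.3)\qquad \operatorname{dist}(x,\Gamma)\le\varphi(\|x-T_nx\|),\qquad x\in\mathcal H,\ n\ge1 .
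$$

Under related hypotheses, Bauschke, Noll and Phan [3] obtained linear convergence, and Borwein, Li and Tam [4] obtained the rate $n^{-\alpha/(2-2\alpha)}$ for a Hölder exponent $\alpha<1$. Barros, Behling, Guigues and Santos [2] proved the norm rate $n^{-\alpha/(4-2\alpha)}$ for Halpern iterations with projection-type operators, which may vary with $n$. Rates for countable systems of $W$-mappings appear in [15]. These are upper bounds for particular iterations.

We prove matching upper and lower bounds for all deterministic methods that make $N$ evaluations, at most $m\le N$ of them on any one operator. Table 1 summarizes them. The constants hidden by $\Theta$ are independent of $N$, $m$ and $\kappa$. They may depend on $k$ and, in the Hölder cases, on $\varphi$.

TABLE 1. Optimal worst-case errors in infinite dimension, with initial distances at most $1$, $\kappa\ge2$ and $0<\alpha<1$.

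| Error | Hypothesis | Optimal value |
|---|---|---|
| smallest evaluated residual | condition (Z), $m$ divides $N$ | exactly $2/\sqrt{mN}$ |
| distance to $\Gamma$ | $\varphi(t)=\kappa t$ | $\exp\big(-\Theta(N/(\kappa+\kappa^2/m))\big)$ |
| distance to $\Gamma$ | $\alpha$-Hölder modulus | $\Theta\big((mN)^{-\alpha/(2-2\alpha)}\big)$ |
| distance to $x^*$ | $\varphi(t)=\kappa t$ | $\Theta\big(\min\{1,(\kappa+\kappa^2/m)/N\}^{1/2}\big)$ |
| distance to $x^*$ | $\alpha$-Hölder modulus | $\Theta\big(N^{-\alpha/2}+(mN)^{-\alpha/(4-2\alpha)}\big)$ |

The case $m=N$ amounts to a single operator, and the first line then reduces to the theorem of Park and Ryu. Our contribution is the dependence on $m$. The main difficulty is in the lower bounds: every operator must be nonexpansive and satisfy (1.3) on the whole space, yet reveal little about $\Gamma$ in $m$ adaptive evaluations.

The paper is organized as follows. Section 2 describes the model and collects some tools. Section 3 presents the methods and their rates, including a rate for (1.1). Section 4 constructs the worst-case families.

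## 2. PRELIMINARIES

Throughout, $\mathcal H$ is an infinite-dimensional real Hilbert space, $1\le m\le N$ are integers, $d(x):=\operatorname{dist}(x,\Gamma)$ and $t_+:=\max\{t,0\}$. The function $d$ is convex and $1$-Lipschitz.

**Definition 2.1** ([1, 11]). The family $\{T_n\}$ satisfies the *condition (Z)* if, for every bounded sequence with $\|x_n-T_nx_n\|\to0$, all weak cluster points of $\{x_n\}$ lie in $\Gamma$. It satisfies the *NST-condition (I)* with an operator $T$, where $\emptyset\neq\operatorname{Fix}(T)\subset\Gamma$, if $\|x_n-Tx_n\|\to0$ for every such sequence.

**Definition 2.2.** An *$(N,m)$-method* is a deterministic rule that makes $N$ calls and then returns a point $\hat x\in\mathcal H$. At call $j$ it uses the previous answers to choose an index $n_j$ and a point $q_j$, and it receives $T_{n_j}q_j$. No index may be chosen more than $m$ times. The method knows the starting point $x_1$, the contraction $g$ and all parameters of the problem class.

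Indices may be used in any order, and there is no linear span assumption. A method that needs fewer than $N$ calls can spend the rest on unused indices.

**Definition 2.3.** A *modulus* is a continuous concave function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(t)\ge2t$. It is *$\alpha$-Hölder* if $c_1t^\alpha\le\varphi(t)\le c_2t^\alpha$ on $[0,1]$ for some $c_1,c_2>0$. The family $\{T_n\}$ satisfies the *condition* $(Z_\varphi)$ if (1.3) holds.

The normalization $\varphi(t)\ge 2t$ can always be arranged by enlarging $\varphi$. Since $d$ is weakly lower semicontinuous, $(Z_\varphi)$ implies (Z).

A modulus is nondecreasing and $\varphi(t)/t$ is nonincreasing. Hence, for $\eta>0$, $\delta=\varphi(\eta)$ and $\kappa=\delta/\eta\ge2$,

$$
(2.4)\qquad \min\{\delta,\kappa t\}\le\varphi(t)\le\delta+\kappa t,\qquad t\ge0 .
$$

The function $\varphi(t)/t^2$ decreases strictly from $\infty$ to $0$. For $s>0$, let $\eta_s$ be the positive solution of $\varphi(\eta_s)=s\eta_s^2$, and put

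$$
\Delta(s):=\varphi(\eta_s),\qquad \delta_{N,m}:=\max\{\varphi(1/N),\Delta(mN)\}.
$$

Note that $s\Delta(s)=(\varphi(\eta_s)/\eta_s)^2$ is nondecreasing in $s$. If $\varphi(t)=\kappa t$, then $\Delta(s)=\kappa^2/s$. If $\varphi$ is $\alpha$-Hölder, then $\Delta(s)=\Theta(s^{-\alpha/(2-\alpha)})$ for $s\ge1$.

For the choice $\eta=\max\{1/N,\eta_{mN}\}$ we have $\kappa\le N\delta$ and $\kappa^2=\delta\varphi(\eta)/\eta^2\le mN\delta$, and at least one of these is an equality. Thus (2.4) holds with

$$
(2.5)\qquad \delta=\delta_{N,m},\qquad \kappa=\min\{N\delta,\sqrt{mN\delta}\}\ge2 .
$$

We use two standard inequalities. If $T$ is nonexpansive, $A=I-T$, $\Gamma\subset\operatorname{Fix}(T)$ and $\beta\in[0,1]$, then

$$
(2.6)\qquad 2\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2,
$$

$$
(2.7)\qquad d\big((1-\beta)x+\beta Tx\big)^2\le d(x)^2-\beta(1-\beta)\|Ax\|^2 .
$$

**Lemma 2.1.** *Suppose that $\|g(x^*)-x^*\|\le1$, $\|y-x^*\|\le\|w-x^*\|$, $\gamma\in[0,1]$ and $z=(1-\gamma)y+\gamma g(w)$. Then*

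$$
\|z-x^*\|\le\max\Big\{\|w-x^*\|,\frac1{1-k}\Big\},\qquad
\|z-x^*\|^2\le(1-(1-k)\gamma)\|w-x^*\|^2+2\gamma d(z).
$$

*Proof.* We have $z-x^*=v+\gamma(g(x^*)-x^*)$ with $\|v\|\le(1-(1-k)\gamma)\|w-x^*\|$. This gives the first inequality. For the second, use $\|z-x^*\|^2\le\|v\|^2+2\gamma\langle g(x^*)-x^*,z-x^*\rangle$. Since $x^*=P_\Gamma g(x^*)$, the inner product is at most $\langle g(x^*)-x^*,z-P_\Gamma z\rangle\le d(z)$. $\square$

**Lemma 2.2.** *Let $M\ge1$, $b\ge2$, $\delta>0$ and $0<\rho\le1$. Suppose that $a_n,u_n\in[0,M]$ satisfy, for $n\ge1$,*

$$
u_{n+1}\le(1-\rho)u_n+\frac Mn,\qquad
a_{n+1}\le\Big(1-\frac2{n+b}\Big)a_n+\frac Mn\Big(\delta+u_n+\frac1n\Big).
$$

*Then $a_{n+1}\le C(\delta+1/(\rho n))$, where $C$ depends only on $M$ and $b$.*

*Proof.* We first show that $u_n\le4M/(\rho n)$. This is clear if $\rho n\le4$. If it holds for $n$ and $\rho(n+1)>4$, then

$$
u_{n+1}\le\Big(1-\frac{3\rho}4\Big)\frac{4M}{\rho n}\le\frac{4M}{\rho(n+1)} .
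$$

Now put $A_n=(n+b-1)(n+b-2)a_n$. Multiplying the second recursion by $(n+b)(n+b-1)$ gives $A_{n+1}\le A_n+C'(\delta n+1/\rho)$, where $C'$ depends only on $M$ and $b$. Sum these inequalities and use $A_{n+1}\ge n^2a_{n+1}$. $\square$

## 3. METHODS AND CONVERGENCE RESULTS

In this section we assume that:

- $\{T_n\}$ is a family of nonexpansive operators on $\mathcal H$;
- $\Gamma\neq\emptyset$.

Our methods are built from the following procedure, which evaluates one operator $\ell$ times.

---

**Algorithm 1: A Halpern Round with a Cut**

**Input:** An operator $T$, a point $x$ and an integer $\ell\ge1$.

**Step 1.** Compute $q_1,\dots,q_\ell$ by (1.2).

**Step 2.** Return $q=q_\ell$, $\ r=q-Tq$ and $x^+=x-\frac\ell2r$.

---

The next lemma reads the estimate behind [8, 9] as a separating half-space, in the spirit of Solodov and Svaiter [14]. The potential function is the one used in [5, 13].

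**Lemma 3.3.** *If $T$ is nonexpansive and $p\in\operatorname{Fix}(T)$, then*

$$
(3.8)\qquad \|q-p\|\le\|x-p\|,\qquad \|x^+-p\|^2\le\|x-p\|^2-\frac{\ell^2}4\|r\|^2 .
$$

*Proof.* The first inequality follows from (1.2) by induction. Put $r_i=q_i-Tq_i$ and

$$
V_i=i(i-1)\|r_i\|^2+2i\langle r_i,q_i-x\rangle .
$$

By (1.2),

$$
(i+1)(q_{i+1}-q_i)=x-q_i-ir_i,\qquad i(q_{i+1}-q_i)=x-q_{i+1}-ir_i .
$$

Apply (2.6) to $q_{i+1}$ and $q_i$ and multiply by $i(i+1)$. This gives

$$
2(i+1)\langle r_{i+1},x-q_{i+1}-ir_i\rangle-2i\langle r_i,x-q_i-ir_i\rangle\ge i(i+1)\|r_{i+1}-r_i\|^2,
$$

which simplifies to $V_{i+1}\le V_i$. Since $V_1=0$, we get $2\langle r,x-q\rangle\ge(\ell-1)\|r\|^2$. Also $2\langle r,q-p\rangle\ge\|r\|^2$ by (2.6). Hence $2\langle r,x-p\rangle\ge\ell\|r\|^2$, and expanding $\|x^+-p\|^2$ finishes the proof. $\square$

**Theorem 3.1.** *Let $d(x_1)\le R$. For $n=1,\dots,K$, apply Algorithm 1 to $(T_n,x_n,\ell)$ and set $x_{n+1}=x^+$. Then one of these rounds has $\|r\|\le2R/(\ell\sqrt K)$. In particular, if $m$ divides $N$, there is an $(N,m)$-method with*

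$$
\min_{j\le N}\|q_j-T_{n_j}q_j\|\le\frac{2R}{\sqrt{mN}} .
$$

*Proof.* Sum (3.8) over the rounds with $p=P_\Gamma x_1$. For the last statement take $\ell=m$ and $K=N/m$. $\square$

**Theorem 3.2.** *Suppose that $(Z_\varphi)$ holds and $d(x_1)\le1$.*

*(i) Let $\varphi(t)=\kappa t$ with $\kappa\ge2$, and put $\sigma=\sqrt{4\kappa^2-1}$. For each integer $1\le\ell\le m$ there is an $(N,m)$-method with*

$$
d(\hat x)\le(1+\ell^2/\sigma^2)^{-\lfloor N/\ell\rfloor/2}.
$$

*(ii) If $\varphi$ is $\alpha$-Hölder with $0<\alpha<1$, there is an $(N,m)$-method with $d(\hat x)\le C(mN)^{-\alpha/(2-2\alpha)}$, where $C$ depends only on $\varphi$.*

*Proof.* (i) Suppose that a bound $d(x)\le D$ is known, and put $D_+^2=D^2\sigma^2/(\sigma^2+\ell^2)$. Run Algorithm 1 with an unused operator. By (2.7), (1.3) and (3.8),

$$
d(q-r/2)^2\le d(q)^2-\frac{\|r\|^2}4\le\frac{\sigma^2}4\|r\|^2,\qquad d(x^+)^2\le D^2-\frac{\ell^2}4\|r\|^2 .
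$$

Move to $q-r/2$ if $\sigma\|r\|/2\le D_+$, and to $x^+$ otherwise. In both cases the new point is within $D_+$ of $\Gamma$. Repeat this $\lfloor N/\ell\rfloor$ times.

(ii) Put $s=1/\alpha-1$ and $\kappa_j=2(2c_2)^{1/\alpha}2^{js}$. Phase $j\ge0$ starts from a point with $d(x)\le2^{-j}$. It applies Theorem 3.1 to unused operators, with

$$
\ell=\min\{m,\lceil\kappa_j\rceil\},\qquad K=\lceil\kappa_j^2/\ell^2\rceil .
$$

The best round has $\|r\|\le2^{1-j}/\kappa_j=(2^{-j-1}/c_2)^{1/\alpha}\le1$. Its point $q$ therefore satisfies $d(q)\le2^{-j-1}$, and it starts the next phase.

Phase $j$ makes $\ell K\le3\kappa_j+\kappa_j^2/m$ calls. So the first $J$ phases make at most $C_0(2^{Js}+4^{Js}/m)$ calls, where $C_0\ge1$ depends only on $\varphi$. Because $m\le N$, this is at most $N$ whenever $2^{Js}\le\sqrt{mN}/(2C_0)$. Take the largest such $J\ge0$, or $J=0$ if there is none. Then $2^{-J}\le2(2C_0)^{1/s}(mN)^{-1/(2s)}$, as required. $\square$

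Next we turn to the viscosity solution. We add the following hypotheses:

- (H1) $\{T_n\}$ satisfies $(Z_\varphi)$ for a modulus $\varphi$;
- (H2) $g$ is a $k$-contraction, $\|x_1-x^*\|\le1$ and $\|g(x^*)-x^*\|\le1$.

As in [2], we estimate $d(x_n)$ first and then $\|x_n-x^*\|$. We begin with (1.1), whose parameters need not depend on $\varphi$.

**Theorem 3.3.** *Assume (H1) and (H2). Let $\{x_n\}$ be generated by (1.1), where*

- *(C1) $0<\epsilon_1\le\beta_n\le\epsilon_2<1$;*
- *(C2) $\gamma_n=b/(n+b)$ with $b\ge2/((1-k)\epsilon_1)$;*
- *(C3) $\tau_n\le\tau/n^2$.*

*Then $\|x_{n+1}-x^*\|^2\le C\min\{1,\Delta(n)\}$ for all $n\ge1$, where $C$ depends only on $k,\epsilon_1,\epsilon_2,b,\tau$.*

*Proof.* Below, $C$ denotes constants depending only on these five numbers. Put $y_n=T_nw_n$. Lemma 2.1 applies to $w_n,y_n,z_n$, and

$$
(3.9)\qquad \|x_{n+1}-x^*\|^2\le(1-\beta_n)\|w_n-x^*\|^2+\beta_n\|z_n-x^*\|^2 .
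$$

Since $\sum\tau_n\le2\tau$, induction shows that $x_n,w_n,y_n,z_n$ all lie within $1/(1-k)+2\tau$ of $x^*$. Hence

$$
(3.10)\qquad \|z_n-y_n\|\le C/n,\qquad d(y_n)\le d(x_n)+\tau/n^2 .
$$

Fix $\eta>0$ and take $\delta,\kappa$ as in (2.4). Put

$$
u_n=(d(x_n)-2\delta)_+,\qquad \rho=\frac{\epsilon_1(1-\epsilon_2)}{8\kappa^2},\qquad y_n'=(1-\beta_n)y_n+\beta_nT_ny_n .
$$

If $d(y_n)>2\delta$, then $\|y_n-T_ny_n\|\ge d(y_n)/(2\kappa)$ by (1.3) and (2.4), so $d(y_n')\le(1-\rho)d(y_n)$ by (2.7). If $d(y_n)\le2\delta$, then $d(y_n')\le2\delta$. In both cases

$$
(d(y_n')-2\delta)_+\le(1-\rho)(d(y_n)-2\delta)_+ .
$$

As $\|x_{n+1}-y_n'\|\le\|z_n-y_n\|$, (3.10) yields $u_{n+1}\le(1-\rho)u_n+C/n$.

Let $a_n=\|x_n-x^*\|^2$. By (3.9), Lemma 2.1 and (3.10),

$$
a_{n+1}\le(1-(1-k)\beta_n\gamma_n)\|w_n-x^*\|^2+2\gamma_nd(z_n)
\le\Big(1-\frac2{n+b}\Big)a_n+\frac Cn\Big(\delta+u_n+\frac1n\Big).
$$

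Lemma 2.2 gives $a_{n+1}\le C(\delta+\kappa^2/n)$ for every $n$ and every $\eta>0$. For $\eta=\eta_n$, both $\delta$ and $\kappa^2/n$ equal $\Delta(n)$. Together with $a_{n+1}\le C$, this proves the theorem. $\square$

When more evaluations per operator are allowed, we combine Algorithm 1 with a viscosity step.

---

**Algorithm 2: Viscosity Approximation with Halpern Rounds**

**Initialization:** Take $x_1\in\mathcal H$ and an integer $\ell\ge1$. Put $b=2/(1-k)$ and $\gamma_n=b/(n+b)$.

**Iterative steps:** For $n\ge1$:

**Step 1.** Apply Algorithm 1 to $(T_n,x_n,\ell)$ and put $y_n=(q+x^+)/2$.

**Step 2.** Compute $x_{n+1}=(1-\gamma_n)y_n+\gamma_ng(x_n)$.

---

**Theorem 3.4.** *Under (H1) and (H2) there is an $(N,m)$-method with*

$$
\|\hat x-x^*\|^2\le C\min\{1,\delta_{N,m}\},
$$

*where $C$ depends only on $k$.*

*Proof.* Take $\delta,\kappa$ from (2.5). If $\delta\ge1$, return $x_1$. Otherwise run $K=\lfloor N/\ell\rfloor\ge N/(2\ell)$ iterations of Algorithm 2 with $\ell=\min\{m,\lfloor\kappa\rfloor\}$, and return $x_{K+1}$.

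By (3.8), $\|y_n-p\|\le\|x_n-p\|$ for all $p\in\Gamma$, so $d(y_n)\le d(x_n)$. Lemma 2.1 gives $\|x_n-x^*\|\le1/(1-k)$, and therefore $\|x_{n+1}-y_n\|\le C/n$.

Put $\rho=\ell^2/(256\kappa^2)$. We claim that $d(y_n)\le(1-\rho)d(x_n)$ whenever $d(x_n)>2\delta$. We have $d(y_n)\le(d(q)+d(x^+))/2$, and neither $d(q)$ nor $d(x^+)$ exceeds $d(x_n)$. If $d(q)\le\frac34d(x_n)$, the claim follows from $\rho\le1/8$. Otherwise $\kappa\|r\|\ge d(q)-\delta\ge d(x_n)/4$. Then (3.8) gives $d(x^+)\le(1-2\rho)d(x_n)$, and the claim follows again.

By the claim and Lemma 2.1, the sequences $u_n=(d(x_n)-2\delta)_+$ and $a_n=\|x_n-x^*\|^2$ satisfy the hypotheses of Lemma 2.2, with $M$ depending only on $k$. Since $1/\ell\le1/m+2/\kappa$, (2.5) yields

$$
a_{K+1}\le C\Big(\delta+\frac{\kappa^2}{\ell N}\Big)\le C\Big(\delta+\frac{\kappa^2}{mN}+\frac{2\kappa}N\Big)\le4C\delta .\qquad\square
$$

**Remark 3.1.** These proofs use (1.3) only on a bounded set. The examples below satisfy it on all of $\mathcal H$.

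## 4. WORST-CASE FAMILIES AND LOWER BOUNDS

After a translation, we may assume that $x_1=0$. Let $X=\mathbb R^{2N+1}$ have the standard basis $e_0,\dots,e_{2N}$, and put $X_j=\operatorname{span}\{e_0,\dots,e_j\}$. In Examples 4.1 and 4.2, subscripts on vectors of $X$ denote coordinates.

We construct one operator for each possible set $B$ of times at which that operator is called.

**Definition 4.4.** A *chain system* is a collection $\{T_B:B\subset\{1,\dots,N\}\}$ of nonexpansive operators on $X$, all with the same nonempty fixed point set $F$, such that

$$
j\in B,\quad x\in X_{j-1}\qquad\Longrightarrow\qquad T_Bx=T_{B\cap[1,j]}x\in X_j .
$$

The following lemma adapts the resisting oracle of Nemirovski and Yudin [12].

**Lemma 4.4.** *Let a chain system, a unit vector $u\in\mathcal H$ and an $(N,m)$-method be given. There are a linear isometry $U:X\to\mathcal H$ with $Ue_0=u$ and sets $B_n$ with $|B_n|\le m$ such that the run of the method on $T_n:=UT_{B_n}U^*$ satisfies*

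$$
j\in B_{n_j},\qquad U^*q_j\in X_{j-1}\quad(1\le j\le N),\qquad U^*\hat x\in X_N .
$$

*Each $T_n$ is nonexpansive with $\operatorname{Fix}(T_n)=UF$, and it is firmly nonexpansive if $T_{B_n}$ is. Moreover, $\{T_n\}$ satisfies $(Z_\varphi)$ if*

$$
(4.11)\qquad \operatorname{dist}(T_Bx,F)\le\tfrac12\varphi(\|x-T_Bx\|)\qquad\text{for all }x\in X,\ |B|\le m .
$$

*Proof.* Put $v_0=u$. When the method makes the call $(n_j,q_j)$, choose a unit vector $v_j$ orthogonal to $v_0,\dots,v_{j-1}$ and to $q_1,\dots,q_j$. Put

$$
\xi_j=\sum_{i<j}\langle q_j,v_i\rangle e_i,\qquad B=\{l\le j:n_l=n_j\},
$$

and give the answer $\sum_{i\le j}\langle T_B\xi_j,e_i\rangle v_i$.

After the method returns $\hat x$, extend the orthonormal system by vectors $v_{N+1},\dots,v_{2N}$ orthogonal to all $q_j$ and to $\hat x$. Define $Ue_i=v_i$ and $B_n=\{j:n_j=n\}$. Then $U^*q_j=\xi_j$ and $U^*\hat x\in X_N$. By Definition 4.4, the answer given at call $j$ equals $T_{n_j}q_j$. Since the method is deterministic, this is its run on $\{T_n\}$.

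The assertions about nonexpansiveness and fixed points follow from $U^*U=I$. Finally, let $x\in\mathcal H$ and $t=\|x-T_nx\|$. Then $\|U^*x-T_{B_n}U^*x\|\le t$, so (4.11) gives $d(x)\le t+d(T_nx)\le t+\varphi(t)/2\le\varphi(t)$. $\square$

**Example 4.1 (an affine chain system).** Let $p\in X$ satisfy $p_0=0$ and $p_1,\dots,p_N>0$. Define matrices by

$$
(4.12)\qquad (\Lambda_B)_{il}=\begin{cases}p_i/p_l&\text{if }l\in B\text{ and }i>l,\\0&\text{otherwise,}\end{cases}\qquad S_B=\Lambda_B-\Lambda_B^{\mathsf T},
$$

and put

$$
T_Bx=x-2(I+S_B)^{-1}(x-p).
$$

Since $S_B$ is skew-symmetric and $T_Bx-p=(S_B-I)(I+S_B)^{-1}(x-p)$, the operator $T_B$ is an affine isometry whose only fixed point is $p$.

To check the chain property, let $j\in B$ and $x\in X_{j-1}$. Let $a\in X_j$ solve the equations numbered $0,\dots,j$ of the system $(I+S_B)a=x-p$. The matrix of this subsystem is the identity plus a skew-symmetric matrix, so it is invertible. It depends only on $B\cap[1,j]$. Because $x_j=0$ and $j\in B$, equation $j$ reads

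$$
(4.13)\qquad \sum_{l\in B,\ l\le j}\frac{a_l}{p_l}=-1 .
$$

For $i>j$, equation $i$ is (4.13) multiplied by $p_i$. Thus $a$ solves the whole system, and $T_Bx=x-2a$ has the required properties.

The nonzero singular values of a skew-symmetric matrix come in pairs. So $\|S_B\|^2$ is at most half the squared Frobenius norm, that is,

$$
(4.14)\qquad \|S_B\|^2\le\sum_{l\in B}p_l^{-2}\sum_{i>l}p_i^2 .
$$

Since $\|(I+S_B)a\|^2=\|a\|^2+\|S_Ba\|^2$, we have $4\|x-p\|^2\le(1+\|S_B\|^2)\|x-T_Bx\|^2$. Suppose that $\kappa\ge1$ and $\|S_B\|^2\le4\kappa^2-1$ whenever $|B|\le m$. Splitting a point of $\mathcal H$ along $UX$ and its orthogonal complement, we see that the family in Lemma 4.4 satisfies

$$
(4.15)\qquad \|x-Up\|\le\kappa\|x-T_nx\|,\qquad x\in\mathcal H,\ n\ge1 .
$$

There are finitely many sets $B$, so such a $\kappa$ always exists. In particular, the condition (Z) holds.

When $B=\{1,\dots,N\}$ and $p$ is a multiple of $e_1+\dots+e_N$, the linear part of $T_B$ acts on these coordinates as the signed cyclic shift used by Park and Ryu [13]. Keeping only the columns in $B$ makes the error bound constant small enough for our purposes.

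**Theorem 4.5.** *Let an $(N,m)$-method and $R>0$ be given. Each of the following holds for some family of affine nonexpansive operators that satisfies the condition (Z) and whose members all have the same unique fixed point, at distance $R$ from $x_1$.*

*(i) Every call satisfies $\|q_j-T_{n_j}q_j\|\ge2R/\sqrt{mN}$.*

*(ii) There is a nonexpansive $T$ with $\operatorname{Fix}(T)=\Gamma$ and $\|x-Tx\|\le\|x-T_nx\|$ for all $x$ and $n$, such that $\|\hat x-T\hat x\|\ge R/\sqrt{2mN}$.*

*Proof.* We apply Lemma 4.4 to Example 4.1.

(i) Take $p=RN^{-1/2}(e_1+\dots+e_N)$. Let $a$ be the vector associated with $x=U^*q_j$ and $B=B_{n_j}$. The sum in (4.13) has at most $m$ terms, so the Cauchy–Schwarz inequality gives $\|a\|\ge R/\sqrt{mN}$. The residual at $q_j$ is at least $2\|a\|$.

(ii) Take $p=R(2N)^{-1/2}(e_1+\dots+e_{2N})$. By (4.14), $\|S_B\|^2\le m(2N-1)$ for $|B|\le m$, so (4.15) holds with $\kappa=\sqrt{mN}$. Put $Tx=x-(x-Up)/\kappa$. This operator is nonexpansive, and (4.15) is the required comparison of residuals. Since $U^*\hat x\in X_N$, we have $\|\hat x-Up\|\ge R/\sqrt2$. $\square$

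**Remark 4.2.** Part (i) shows that the bound $2R/\sqrt{mN}$ in Theorem 3.1 is exact. By part (ii), its order cannot be improved by returning an unevaluated point, even under a linear form of the NST-condition (I). The NST-condition (I) is the tool used to verify (Z) in [7].

**Theorem 4.6.** *Let $\varphi(t)=\kappa t$ with $\kappa\ge2$, and put $\sigma=\sqrt{4\kappa^2-1}$. For every $(N,m)$-method there is a family of affine nonexpansive operators satisfying $(Z_\varphi)$, with $d(x_1)=1$, such that*

$$
d(\hat x)\ge\max\big\{(1+m/\sigma^2)^{-N/2},\ (1+4/\sigma)^{-N}\big\}.
$$

*Proof.* For $\rho\in(0,1)$, use Example 4.1 with

$$
p_i=\sqrt{1-\rho^2}\,\rho^{i-1}\quad(1\le i\le N),\qquad p_{N+1}=\rho^N,
$$

and all other coordinates zero. Then $\|p\|=1$, and Lemma 4.4 gives $d(\hat x)\ge\rho^N$.

For $l\le N$ we have $\sum_{i>l}p_i^2=\rho^{2l}$. Hence (4.14) gives $\|S_B\|^2\le m\rho^2/(1-\rho^2)$ for $|B|\le m$.

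There is also a bound independent of $m$. Rows $1,\dots,N$ of $\Lambda_B$ represent a coordinate projection followed by a truncated convolution with $(\rho,\rho^2,\dots)$. This map has norm at most $\rho/(1-\rho)$. Row $N+1$ has norm at most $\rho/(1-\rho^2)$, and the other rows vanish. Hence $\|S_B\|\le4\rho/(1-\rho)$.

Each of the choices $\rho=(1+m/\sigma^2)^{-1/2}$ and $\rho=(1+4/\sigma)^{-1}$ therefore gives $\|S_B\|\le\sigma$, and (4.15) applies. $\square$

For nonlinear moduli, and for the selection of $x^*$ within $\Gamma$, we replace the linear system by a complementarity problem.

**Example 4.2 (a polyhedral chain system).** Fix $h>0$ and $\lambda,\omega\ge0$. Put $\nu_i=\lambda e_0-e_i$ for $1\le i\le2N$, and

$$
Q=\{y\in X:y_0\le h,\ y_i\ge0\ (i\ge1)\},\qquad F=\{y\in Q:y_i\ge\lambda y_0+\omega\ (i\ge1)\}.
$$

Let $S_B$ be the matrix (4.12) with $p_1=\dots=p_{2N}=1$, restricted to the indices $1,\dots,2N$. Given $x\in X$ and $\mu\in\mathbb R^{2N}_+$, define $y=P_Q(x-\sum_i\mu_i\nu_i)$, that is,

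$$
(4.16)\qquad y_0=\min\Big\{h,\ x_0-\lambda\sum_i\mu_i\Big\},\qquad y_i=(x_i+\mu_i)_+\quad(i\ge1).
$$

Put $s_i(\mu)=y_i-\lambda y_0-\omega+(S_B\mu)_i$. We set $T_Bx=y$, where $\mu$ is chosen so that

$$
(4.17)\qquad \mu\ge0,\qquad s(\mu)\ge0,\qquad\langle\mu,s(\mu)\rangle=0 .
$$

**Lemma 4.5.** *These operators are well defined and firmly nonexpansive, and they form a chain system with fixed point set $F$. If $y=T_Bx$, $t=\|x-y\|$ and $v=\max_{i\ge1}(\lambda y_0+\omega-y_i)_+$, then*

$$
(4.18)\qquad v\le\lambda h+\omega,\qquad v\le\sqrt{|B|}\,t,\qquad\lambda v\le t .
$$

*Proof.* *Existence.* The map $s$ is continuous. By skew-symmetry and (4.16),

$$
\langle\mu,s(\mu)\rangle\ge\sum_i\mu_i(\mu_i+x_i-\lambda h-\omega).
$$

For large $L$, this is positive whenever $\mu\ge0$ and $\|\mu\|=L$. Let $G=\{\mu\ge0:\|\mu\|\le L\}$. Brouwer's theorem, applied to $\mu\mapsto P_G(\mu-s(\mu))$, gives $\mu\in G$ with $\langle s(\mu),\mu'-\mu\rangle\ge0$ for all $\mu'\in G$. Taking $\mu'=0$ shows that $\|\mu\|<L$. The inequality therefore extends to all $\mu'\ge0$, which is (4.17).

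*Uniqueness and firm nonexpansiveness.* Let $(y,\mu,s)$ and $(y',\mu',s')$ be solutions for $x$ and $x'$. The characterization of $P_Q$ and the identity $\langle\nu_i,y\rangle=(S_B\mu)_i-s_i-\omega$ give

$$
\begin{aligned}
\langle(x-y)-(x'-y'),y-y'\rangle&\ge\sum_i(\mu_i-\mu_i')\langle\nu_i,y-y'\rangle\\
&=-\langle\mu-\mu',s-s'\rangle=\langle\mu,s'\rangle+\langle\mu',s\rangle\ge0 .
\end{aligned}
$$

Thus $\|y-y'\|^2\le\langle x-x',y-y'\rangle$. In particular, $x$ determines $y$.

*The estimates.* The first inequality in (4.18) holds because $y\in Q$. By (4.16), $y_i-x_i\ge\mu_i$ and $x_0-y_0\ge\lambda\sum_i\mu_i$. Hence $t\ge\|\mu\|$ and $t\ge\lambda\sum_i\mu_i$. Since $s\ge0$,

$$
\lambda y_0+\omega-y_i\le(S_B\mu)_i\le\sum_{l\in B}\mu_l ,
$$

and the other two inequalities follow.

*Fixed points.* If $x\in F$, then $\mu=0$ solves (4.17) and $T_Bx=x$. Conversely, if $T_Bx=x$, then $x\in Q$ and $v=0$, so $x\in F$.

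*The chain property.* Let $j\in B$ and $x\in X_{j-1}$. Set $\mu_i=0$ for $i>j$, and solve (4.17) in the first $j$ coordinates. This is possible by the existence argument, and the reduced problem depends only on $B\cap[1,j]$. By (4.16), $y_j=\mu_j$ and $y_i=0$ for $i>j$. As $j\in B$, for every $i>j$ we obtain

$$
s_i=-\lambda y_0-\omega+\sum_{l\in B,\ l\le j}\mu_l=s_j\ge0 .
$$

So $\mu$ solves the full problem, both for $B$ and for $B\cap[1,j]$, and $y\in X_j$. $\square$

**Theorem 4.7.** *Let a modulus $\varphi$ and an $(N,m)$-method be given.*

*(i) If $\varphi$ is $\alpha$-Hölder with $0<\alpha<1$, there is a firmly nonexpansive family satisfying $(Z_\varphi)$ and $d(x_1)\le1$ for which*

$$
d(\hat x)\ge c(mN)^{-\alpha/(2-2\alpha)},
$$

*where $c>0$ depends only on $\varphi$.*

*(ii) For any $\varphi$, there are a firmly nonexpansive family and a constant map $g$ satisfying (H1) and (H2) for which*

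$$
\|\hat x-x^*\|^2\ge\frac1{64}\min\{1,\delta_{N,m}\}.
$$

*Proof.* We apply Lemma 4.4 to Example 4.2. Let $y,t,v$ be as in Lemma 4.5, with $|B|\le m$.

(i) Put

$$
\varepsilon=\min\{1,(c_1/2)^{1/(1-\alpha)}\}\,(2mN)^{-\alpha/(2-2\alpha)},\qquad\eta=\frac{\varepsilon}{\sqrt{2mN}} .
$$

Then $\varphi(\eta)\ge c_1\eta^\alpha\ge2\varepsilon$. Take $h=1$, $\lambda=0$ and $\omega=\varepsilon/\sqrt{2N}$. Adding $v$ to the coordinates $1,\dots,2N$ of $y$ produces a point of $F$. By (4.18) and (2.4),

$$
\operatorname{dist}(y,F)\le\sqrt{2N}\,v\le\varepsilon\min\{1,t/\eta\}\le\varphi(t)/2 .
$$

So (4.11) holds. Moreover $d(x_1)=\varepsilon\le1$. Since $U^*\hat x\in X_N$, we have $d(\hat x)\ge\omega\sqrt N=\varepsilon/\sqrt2$.

(ii) Let $g\equiv u$ for a unit vector $u$. Take $\delta,\kappa$ from (2.5), and put

$$
h=\frac{\min\{1,\delta\}}{16},\qquad\lambda=\frac1{2\sqrt{Nh}},\qquad\omega=0 .
$$

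The point $y-(v/\lambda)e_0$ belongs to $F$. By (4.18), (2.5) and (2.4),

$$
\operatorname{dist}(y,F)\le\frac v\lambda\le\min\{h,\ 2\sqrt{mNh}\,t,\ 4Nht\}\le\frac12\min\{\delta,\kappa t\}\le\frac12\varphi(t).
$$

So (4.11) holds, which gives (H1). Since $0\in\Gamma$, the point $x^*=P_\Gamma u=UP_Fe_0$ satisfies $\|x^*\|\le1$ and $\|u-x^*\|\le1$. This is (H2).

It remains to locate $P_Fe_0$. Among the points of $F$ with zeroth coordinate $a\le h$, the one nearest to $e_0$ has all other coordinates equal to $\lambda a_+$. Its squared distance from $e_0$ is

$$
(1-a)^2+2N\lambda^2a_+^2=(1-a)^2+\frac{a_+^2}{2h}.
$$

The derivative of this function is at most $-2(1-h)+1<0$ on $(-\infty,h]$. Hence $P_Fe_0=(h,\lambda h,\dots,\lambda h)$. The last $N$ coordinates of $U^*\hat x$ vanish, so

$$
\|\hat x-x^*\|^2\ge N\lambda^2h^2=\frac h4=\frac{\min\{1,\delta\}}{64}.\qquad\square
$$

We now compare the two sets of bounds.

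**Corollary 4.1.** *The values in Table 1 hold. More generally, for every modulus $\varphi$, the optimal worst-case value of $\|\hat x-x^*\|^2$ under (H1) and (H2) is $\Theta(\min\{1,\delta_{N,m}\})$, with constants depending only on $k$.*

*If $E$ denotes the optimal error in the second line of Table 1 and $m$ divides $N$, then*

$$
\log\frac1E=(1+o(1))\frac{mN}{8\kappa^2}\qquad\text{as }m/\kappa\to0,
$$

*uniformly in $N$. For $m=1$ one has exactly $E=(1-1/(4\kappa^2))^{N/2}$.*

*Proof.* The first line of the table follows from Theorems 3.1 and 4.5(i), and the third from Theorems 3.2(ii) and 4.7(i). Theorems 3.4 and 4.7(ii) give the statement about $x^*$, and hence the last two lines.

For the second line, Theorems 3.2(i) and 4.6 give, for $1\le\ell\le m$,

$$
\frac12\Big\lfloor\frac N\ell\Big\rfloor\log\Big(1+\frac{\ell^2}{\sigma^2}\Big)\le\log\frac1E\le N\min\Big\{\frac12\log\Big(1+\frac m{\sigma^2}\Big),\frac4\sigma\Big\}.
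$$

With $\ell=\min\{m,\lfloor\sigma\rfloor\}$, the left side is at least $N\ell/(8\sigma^2)$. The right side is at most $N\min\{m/(2\sigma^2),4/\sigma\}$. Both quantities have order $N/(\kappa+\kappa^2/m)$. The choice $\ell=m$ gives the last two assertions. $\square$

**Corollary 4.2.** *Assume (H1), (H2) and (C1)–(C3), and let $m\le2n$. The worst-case value of $\|x_{n+1}-x^*\|$ for the iteration (1.1) is at most $C\sqrt m$ times the worst-case value of $\|\hat x-x^*\|$ for any $(2n,m)$-method. The constant $C$ is independent of $n$, $m$ and $\varphi$.*

*Proof.* Since $s\Delta(s)$ is nondecreasing, $\delta_{2n,m}\ge\Delta(2mn)\ge\Delta(n)/(2m)$. Now apply Theorems 3.3 and 4.7(ii). $\square$

**Remark 4.3.** The worst-case family depends on $N$ and on the method. The proof of Lemma 4.4 needs only $\dim\mathcal H\ge3N+2$. We make no claim about randomized methods or about fixed small dimension. The lower bounds concern general families, as in [7, Theorem 3.1]. They do not cover the narrower class in [7, Theorem 3.2], where all the operators are forward-backward maps of one objective.

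## 5. CONCLUSION

We have determined how the best worst-case rates of deterministic methods for Problem 1.1 depend on the number of evaluations allowed per operator. Under a uniform error bound, the iteration (1.1) with the parameters (C1)–(C3) approaches the viscosity solution at the optimal order without knowing the modulus. As long as each operator is evaluated a bounded number of times, no change of inertia, weights or inner steps can improve that order.

An improvement requires more evaluations of the same operator. For a linear error bound, the complexity of the single-operator problem is recovered when $m$ reaches the order of $\kappa$. For the viscosity solution under an $\alpha$-Hölder bound, the single-operator rate $N^{-\alpha/2}$ is attainable if and only if $m$ is at least of order $N^{1-\alpha}$.
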